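# A Note on Inductive Generalization under Implication

Claude

*Autonomous unpublished manuscript*

Plotkin (1970, theorem 3) proved that every finite set of clauses has a computable least generalization, when 'is more general than' means 'subsumes'. He set aside the ordering by implication as less tractable. In this note we determine, for every finite first-order alphabet without equality, what becomes of his theorem under that ordering.

The two orderings differ on recursive clauses, as an example of Idestam-Almquist (1995) shows. From

$$P(a)\supset P(f(a)),\qquad P(b)\supset P(f(f(b)))$$

Plotkin's algorithm obtains $P(x)\supset P(f(y))$. Yet the more cautious clause $P(x)\supset P(f(x))$ also implies both. We call a clause a *generalization* of a set of clauses if it implies each of them. It is a *least generalization under implication*, or LGI, if moreover every generalization implies it.

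Implication between clauses is undecidable (Schmidt-Schauss 1988), but this does not tell us whether LGIs exist or can be found. Muggleton and Page (1994) obtained them for clauses which have self-saturations. Idestam-Almquist obtained least generalizations for a decidable approximation to implication. Nienhuys-Cheng and de Wolf (1996) proved that a finite set has a computable LGI if it contains a function-free clause other than a tautology, and they left the general case open. For description logic, Jung, Lutz and Wolter (2020) have shown the corresponding existence problem to be undecidable in the presence of a background theory. Here there is no background theory.

Call an alphabet *wide* if it has a predicate letter and a function letter, both of positive arity, at least one of which has arity two or more. Over the other alphabets it follows easily from known results that LGIs exist and are computable. Over every wide alphabet we prove the following.

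1. Whether two clauses have an LGI is a $\Sigma^0_3$-complete question.
2. Whether Plotkin's algorithm returns an LGI is a $\Pi^0_2$-complete question.
3. Finding an LGI, given that there is one, needs exactly the oracle $\emptyset''$. In particular, an oracle for implication is not enough.

All three statements hold with one of the two clauses suitably fixed. The clauses we construct are not Horn clauses.

## PRELIMINARIES

A clause is a finite set of literals. Its *body* consists of the atoms of its negative literals, and its *head* of its positive literals. We write $C\leqslant D$ if $C\sigma\subseteq D$ for some substitution $\sigma$, and $C\models D$ if the universal closure of $C$ implies that of $D$. Plotkin's least generalization under $\leqslant$ is written $\inf\{C,D\}$.

As in Plotkin's paper, terms and literals are called *words*. The *place* $\langle i_1,\ldots,i_n\rangle$ of a word is reached by taking argument $i_1$, then argument $i_2$ of that, and so on. The *depth* of a word is the greatest length of a place in it. The depth of a clause is the greatest depth of its literals.

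Until theorem 2 we fix a predicate letter $P$ and an $r$-ary function letter $g$ as in the definition of a wide alphabet. A word *over* a non-empty set $X$ of variables is one built from $P$, $g$ and $X$. An *interpretation* over $X$ is a set $J$ of atoms over $X$; it is a Herbrand structure in which the members of $X$ serve as constants. A clause over $X$ is *false in* $J$ if its body is contained in $J$ and its head is disjoint from $J$. So $J$ is a *model* of a clause in the letters $P,g$ iff no instance of it over $X$ is false in $J$.

We write $W_e$ for the $e$th recursively enumerable (r.e.) set. Completeness is with respect to many-one reductions. We use four known results.

**Herbrand's theorem.** Let $C$ be a clause in the letters $P,g$, and $D$ a clause over $X$. Then $C\models D$ iff $D$ is false in no model of $C$ over $X$. In that case one can effectively find finitely many instances $C\theta$ over $X$ such that, whenever $D$ is false in an interpretation over $X$, so is one of them.

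**Gottlob's lemma** (Gottlob 1987). If $C\models D$ and $D$ is not a tautology, then some substitution maps the body of $C$ into that of $D$, and some substitution maps the head of $C$ into that of $D$.

**Minsky's theorem** (Minsky 1967, chapter 14). For each r.e. set there is a two-counter machine which halts from the counter values $(2^n,0)$ iff $n$ is in the set.

**Index sets** (Soare 1987, chapter IV). The set $\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete. The set $\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, and so has the degree of $\emptyset''$.

*Lemma* 1

There is a finite set $\Pi$ of definite clauses, built from binary relation letters, variables and a constant $0$, with the following properties. Its letters include $S$, $\mathit{Add}$ and $Y$, and $S$ occurs in no head. Let $\Pi_e$ be the least set of facts about natural numbers which contains $\mathit{Add}(0,e)$ and every $S(i,i+1)$, and is closed under $\Pi$. Then for $n>e$, $Y(0,n)\in\Pi_e$ iff $n\in W_e$.

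*Proof.* Take Minsky's machine for $\{2^n+e\mid e<n,\ n\in W_e\}$, with initial state $0$. In a clause, $x+1$ will abbreviate a new variable $x'$ together with a premise $S(x,x')$. We take

$$\mathit{Dbl}(0,0),\qquad \mathit{Dbl}(x,y)\supset \mathit{Dbl}(x+1,y+2),$$
$$\mathit{Exp}(0,1),\qquad \mathit{Exp}(x,y)\wedge \mathit{Dbl}(y,z)\supset \mathit{Exp}(x+1,z),$$
$$\mathit{Add}(x,y)\supset \mathit{Add}(x+1,y+1),$$
$$\mathit{Exp}(x,y)\wedge \mathit{Add}(y,z)\wedge \mathit{Exp}(z,z')\wedge \mathit{Acc}_0(z',0)\supset Y(0,x).$$

For a halting state $i$ we add $\mathit{Acc}_i(x,y)$. If state $i$ increases the first counter and passes to $j$, we add $\mathit{Acc}_j(x+1,y)\supset \mathit{Acc}_i(x,y)$. If it passes to $j$ when that counter is zero, and otherwise decreases it and passes to $l$, we add $\mathit{Acc}_j(0,y)\supset \mathit{Acc}_i(0,y)$ and $\mathit{Acc}_l(x,y)\supset \mathit{Acc}_i(x+1,y)$. The second counter is treated likewise.

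Then $Y(0,n)\in\Pi_e$ iff the machine halts from $(2^{2^n+e},0)$. Among pairs with $e<n$, the number $2^n+e$ determines $e$ and $n$. The lemma follows.

## WORDS

We need several binary relations and have only $P$ and $g$ with which to write them. Put

$$\alpha(t,t')=\begin{cases}P(t,t',t,\ldots,t)&\text{if $P$ has arity at least two,}\\ P(g(t,t',t,\ldots,t))&\text{otherwise.}\end{cases}$$

The argument $t'$ is used exactly once. Put $f(t)=g(t,\ldots,t)$.

Our relation letters are those of $\Pi$, together with $U,T,V,L,N,H,R,K,O$. We give them distinct numbers $c(Q)$, where $c(U)=1$, $c(T)=2$, and the rest are even and at least $4$. Let $b$ exceed all these numbers. From now on $Q(t,t')$ stands for the atom

$$\alpha(f^{c(Q)}(t),t'),$$

which we call a *code*. Put $s(t)=f^b(t)$ and $\delta=b+2$. A *point* is a term $s^m(x)$, where $x$ is a variable and $m\geqslant0$.

The *owner* of a word is its leftmost variable. The *height* of a term is given by $h(x)=0$ and $h(g(t_1,\ldots,t_r))=h(t_1)+1$.

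*Lemma* 2

Let $a,a'$ be points and $t,y,y'$ any terms.

1. If $Q(a,y)=Q'(a',y')$, then $Q=Q'$, $a=a'$ and $y=y'$.
2. If $U(t,y)=Q(a,y)$ and $T(t,y')=Q'(a',y')$, then $Q=U$ and $t=a$.

*Proof.* The height of $f^{c(Q)}(a)$ is congruent to $c(Q)$ modulo $b$, and $0<c(Q)<b$. This gives 1. In 2 it gives $c(Q')=c(Q)+1$, and the only consecutive numbers in use are $1$ and $2$. The proof is complete.

Two places will have a special role. Let $\lambda=\langle1\rangle$. Let $\rho$ be $\langle2,1\rangle$ in the first case of the definition of $\alpha$, and $\langle1,2,1\rangle$ in the second. Put

$$M_\lambda(v,w)=P(w,v,\ldots,v),\qquad M_\rho(v,w)=O(v,g(w,v,\ldots,v)).$$

The variable $w$ occurs just once in each, in place $\lambda$ and place $\rho$ respectively. No code has a variable in place $\lambda$.

Finally, let $I$ be a place at which a term can stand in an atom. We write $A_I[w]$ for the most general atom with the variable $w$ in place $I$. It has $P$ and $g$ along the path to $I$, and distinct variables $y_1,y_2,\ldots$ in all argument positions leaving that path.

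## CLAUSES

The next theorem describes all the generalizations of certain pairs by means of a single chain.

*Theorem* 1

There are a clause $D$ and recursive families of clauses $D_e$ and $G_{e,n}$ $(n\geqslant e\geqslant0)$, in the letters $P,g$, such that $G_{e,n}\subseteq G_{e,n+1}$ and:

1. Each $G_{e,n}$ implies $D$ and $D_e$, and $G_{e,e}$ subsumes them both.
2. Every clause $C$ which implies $D$ and $D_e$ implies some $G_{e,m}$. Such an $m$ can be computed from $C$ and $e$.
3. If $n>e$ and $n\in W_e$, then $G_{e,n}\models G_{e,n-1}$.
4. If $n>2e$ and $n\notin W_e$, then $G_{e,n}\not\models G_{e,n-1}$.

*Proof.* We start from the following definite clauses, called *rules*. Each has a distinguished variable $v$. One may read $N(v,x)$ as '$x$ is a number, counting from $v$', $H(x,y)$ as '$y$ is reached at level $x$', and $K(v,w)$ as '$w$ is one of the two twins belonging to $v$'.

(R1) $H(v,y_1)\supset H(v,g(y_1,\ldots,y_r))$.

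(R2) $N(v,x)\supset S(x,s(x))$.

(R3) $N(v,x)\wedge S(x,x')\supset N(v,x')$.

(R4) Each clause of $\Pi$, with $v$ written for $0$ and a premise $N(v,x)$ added for each of its own variables $x$.

(R5) $N(v,x)\wedge K(v,w)\wedge Y(v,x)\supset R(w,x)$.

(R6) $N(v,x)\wedge K(v,w)\wedge M_\lambda(v,w)\supset R(w,x)$.

(R7) $N(v,x)\wedge S(x,x')\wedge M_\rho(v,w)\wedge R(w,x')\wedge H(x,y_1)\supset H(x',g(y_1,\ldots,y_r))$.

(R8) For each place $I$ of length $1,\ldots,\delta$,

$$K(v,w)\wedge K(v,w')\wedge\bigwedge_i\big(N(v,\xi_i)\wedge H(\xi_i,y_i)\big)\wedge A_I[w]\supset A_I[w'].$$

Here the $y_i$ are the variables of $A_I[w]$ other than $w$, and the $\xi_i$ are new variables. If $I$ is $\lambda$ or $\rho$, there is a further premise $M_I(v,w')$. We call the premise $A_I[w]$ *raw*.

A rule *holds at* a term $a$ in $J$ if no instance of it with $a$ for $v$ is false in $J$. Rules which are tautologies hold at every term. List the others as $B_1,\ldots,B_k$, standardized apart, with (R1) first. Let $v_j$ be the distinguished variable of $B_j$.

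Let $X$ consist of the variables of the $B_j$ and new variables $p,u,u',q,d,d',z_0,\ldots,z_k$. The clause $E$ is $B_1\cup\cdots\cup B_k$ with the following atoms added to its body:

(a) $N(p,p),\ K(p,u),\ K(p,u'),\ M_\rho(p,u),\ M_\lambda(p,u')$, and the same five atoms with $q,d,d'$ for $p,u,u'$.

(b) $S(q,q),\ R(d,q),\ \mathit{Add}(q,q)$.

(c) $H(p,x)$ and $H(q,x)$ for every $x\in X$.

(d) For $0\leqslant i\leqslant k$ and $1\leqslant j\leqslant k$:

$$U(z_0,p),\quad U(z_j,q),\quad T(z_i,p),\quad T(z_i,q),\quad T(z_i,v_j)\ \ (i\neq j),$$
$$V(z_j,z_{j+1})\ \ (j<k),\quad L(z_j,v_j),\quad L(z_j,q),\quad L(z_j,p)\ \ (j>1).$$

Take new variables $x_1,x_2,\ldots$, write $x_0$ for $p$, and put $X_n=X\cup\{x_1,\ldots,x_n\}$. The clauses of the theorem are obtained by adding further body atoms.

- $D$ is $E$ with $S(p,p)$, $R(u,p)$ and $\mathit{Add}(p,p)$.
- $G_{e,n}$ is $E$ with $S(x_{i-1},x_i)$, $R(u,x_i)$ and $H(q,x_i)$ for $1\leqslant i\leqslant n$, with $H(p,x_i)$ for $1\leqslant i\leqslant e$, and with $\mathit{Add}(p,x_e)$.
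- $D_e$ is $G_{e,e}$ with $M_\lambda(p,u)$.

Sending each $x_i$ to $p$ shows that $G_{e,n}\leqslant D$. Plainly $G_{e,e}\leqslant D_e$.

The clause $D$ serves two purposes. It forbids a generalization to use one variable in both places $\lambda$ and $\rho$ of its body, as $D_e$ uses $u$ (lemma 1.1). It also forces the rules to hold (lemma 1.2). Parts 1 and 3 then follow quickly (lemma 1.3). For part 2 we use (R8) to divide the two roles of $u$ between $u$ and its twin $u'$ (lemma 1.4). Part 4 is proved by exhibiting a model (lemma 1.5).

*Lemma* 1.1

If $C\models D$, then $C$ contains no letters but $P$ and $g$, and has depth at most $\delta$. Moreover, no variable stands both in place $\lambda$ of a body atom of $C$ and in place $\rho$ of a body atom of $C$.

*Proof.* A body atom of $D$ whose owner is a variable of $B_j$ is a premise of $B_j$. Since no $B_j$ is a tautology, neither is $D$. In (R8) the raw premise is owned by $w$ or some $y_i$, and the other premises by $v$, $w'$ or some $\xi_i$. Hence:

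$(*)$ A raw atom shares its owner with no other body atom of $D$.

The depth of $D$ is at most $\delta$. By Gottlob's lemma it remains to show that no *term* stands both in place $\lambda$ and in place $\rho$ in the body of $D$.

Outside the raw atoms, the terms in place $\rho$ are $u$, $d$, the variable $w$ of (R7), and the variable $w'$ of (R8) for $I=\rho$. The variables in place $\lambda$ are among $u'$, $d'$, the $w$ of (R6), the $w'$ of (R8) for $I=\lambda$, and the variables of raw atoms. These two lists are disjoint.

Suppose that $t$ stands in place $\rho$ of a raw atom $A$ and in place $\lambda$ of a body atom $A'$. Then the owner of $A'$ is a variable of $A$, so $A'=A$ by the description of owners above. But no variable is repeated in $A$, so different places of $A$ hold different terms. This is a contradiction.

*Lemma* 1.2

Let $J$ be a model of $D$ over $X_n$ in which $G_{e,n}$ is false. Then $H(q,t)\in J$ for every term $t$ over $X_n$, and (R2)–(R8) hold at $p$ in $J$.

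*Proof.* Call $t$ *marked* if $H(q,t)\in J$. All variables of $X_n$ are marked. Let $\tau$ send the variables of $B_j$ to marked terms, where either $v_j\tau=q$, or $v_j\tau=p$ and $j>1$. We claim that $B_j\tau$ is not false in $J$.

Suppose it is. Let $\sigma$ agree with $\tau$ on the variables of $B_j$, send $p,u,u',z_0$ to $q,d,d',z_j$ respectively, and fix all other variables. Then $B_j\sigma$ is false in $J$, and so is $B_l\sigma=B_l$ for $l\neq j$. The remaining atoms of $D$ are mapped into $J$:

- Those in (a) go into (a).
- Those in (b), and the three added to $E$, go into (b).
- Those in (c) become atoms $H(q,t)$ with $t$ marked.
- Those in (d) go into (d). In particular $T(z_0,v_l)$ becomes $T(z_j,v_l)$ if $l\neq j$, and becomes $T(z_j,p)$ or $T(z_j,q)$ if $l=j$.

So $D\sigma$ is false in a model of $D$, which is impossible. This proves the claim.

The claim for $j=1$ shows, by induction on terms, that every term is marked. The claim for $j>1$ then gives the rest.

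*Lemma* 1.3

$G_{e,n}\models D_e$. If $n>e$ and $n\in W_e$, then $G_{e,n}\models G_{e,n-1}$.

*Proof.* Let $m=e$ for the first assertion and $m=n-1$ for the second. Suppose that the asserted consequence is false in a model $J$ of $G_{e,n}$ over $X_m$. Then $G_{e,m}$ is false in $J$ and $J$ is a model of $D$, so lemma 1.2 applies.

Put $a_i=x_i$ for $i\leqslant m$ and $a_i=s^{i-m}(x_m)$ for $i>m$. By lemma 1.2, (R2) and (R3), $J$ contains $H(q,a_i)$, $N(p,a_i)$ and $S(a_i,a_{i+1})$ for all $i$.

In the first case $M_\lambda(p,u)\in J$, so (R6) gives every $R(u,a_i)$.

In the second case we have $a_0=p$ and $\mathit{Add}(p,a_e)\in J$. So (R4) gives $Q(a_i,a_j)\in J$ whenever $Q(i,j)\in\Pi_e$. By lemma 1, $Y(p,a_n)\in J$, and (R5) gives $R(u,a_n)$. The atoms $R(u,a_i)$ with $1\leqslant i<n$ are in the body of $G_{e,m}$.

In both cases, substituting $a_i$ for $x_i$ gives an instance of $G_{e,n}$ which is false in $J$. This is a contradiction.

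*Lemma* 1.4

If $C\models D$ and $C\models D_e$, then $C\models G_{e,m}$ for an $m$ computable from $C$ and $e$.

*Proof.* Lemma 1.1 applies to $C$. Find the finitely many instances $C\theta$ over $X_e$ which Herbrand's theorem provides for $C\models D_e$. Let $m\geqslant e$ bound their depths.

Suppose that $G_{e,m}$ is false in a model $J$ of $C$ over $X_m$. Then $J$ is a model of $D$, and lemma 1.2 applies. By (R3), $N(p,x_i)\in J$ for $i\leqslant m$. Also $H(p,x)\in J$ for every $x\in X_e$. By (R7) and induction on $i$, it follows that $H(x_i,t)\in J$ for every term $t$ over $X_e$ of height $i\leqslant m$.

Consider atoms over $X_e$ of depth at most $m$. A *move* on such an atom is one of the following changes, made at a single place of length at most $\delta$:

- replacing $u$ by $u'$, at a place other than $\rho$;
- replacing $u'$ by $u$, at a place other than $\lambda$.

A move takes members of $J$ to members of $J$. This is (R8) at $p$, whose other premises are supplied by (a) and by the facts just proved.

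For an atom $A$, let $A^\sharp$ be obtained by putting $u'$ in place $\lambda$ if $u$ stands there, and let $A^\sharp=A$ otherwise. Define an interpretation over $X_e$ by

$$J^\sharp=\{A\mid A^\sharp\in J\}.$$

No atom of $G_{e,e}$ has $u$ in place $\lambda$, and $M_\lambda(p,u)^\sharp=M_\lambda(p,u')\in J$. So $D_e$ is false in $J^\sharp$. Therefore one of the chosen instances $C\theta$ is false in $J^\sharp$.

Call a variable $x$ of $C$ *shifted* if $x\theta=u$ and $x$ stands in place $\lambda$ of some body atom of $C$. Let $\theta'$ send the shifted variables to $u'$ and agree with $\theta$ on the others. We show that $C\theta'$ is false in $J$. Recall that every variable of $C$ occurs only at places of length at most $\delta$.

Let $A$ be in the body of $C$, so that $(A\theta)^\sharp\in J$. The atom $A\theta$ has $u$ in place $\lambda$ iff $A$ has a shifted variable there. Hence $A\theta'$ comes from $(A\theta)^\sharp$ by replacing $u$ by $u'$ at the other places where $A$ has shifted variables. By lemma 1.1 none of these is $\rho$. So the replacements are moves, and $A\theta'\in J$.

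Let $A$ be in the head of $C$, so that $(A\theta)^\sharp\notin J$. Starting from $A\theta'$, replace $u'$ by $u$ at each place, other than $\lambda$, where $A$ has a shifted variable. Then, if $u$ stands in place $\lambda$, replace it by $u'$. These are moves, and they end in $(A\theta)^\sharp$. So $A\theta'\notin J$.

Thus $J$ is not a model of $C$, which is a contradiction.

*Lemma* 1.5

If $n>2e$ and $n\notin W_e$, then $G_{e,n}$ has a model which is not a model of $G_{e,n-1}$.

*Proof.* We work over $X$. Write $\overline m$ for $s^m(p)$, and call the terms $s^m(q)$ the *$q$-numerals*. Let $\Gamma$ consist of the body of $E$ and the following codes:

- $N(p,\overline m)$ and $R(u,\overline m)$ for all $m$;
- $Q(\overline i,\overline j)$ whenever $Q(i,j)\in\Pi_e$;
- $H(\overline m,t)$ whenever $m<n$ and $h(t)\leqslant m+eb$;
- $N(q,a)$, $R(d,a)$, $H(a,t)$ and $Q(a,a')$, for all $q$-numerals $a,a'$, all terms $t$ and all letters $Q$ of $\Pi$.

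Let $\pi$ be the substitution sending $u'$ to $u$ and $d'$ to $d$. It preserves heights. Let $J$ consist of all $A$ with $A\pi\in\Gamma\pi$, apart from five *exceptions*:

$$M_\lambda(p,u),\quad M_\rho(p,u'),\quad M_\lambda(q,d),\quad M_\rho(q,d'),\quad R(u,\overline n).$$

Every atom of $\Gamma\pi$ is a code whose first argument is a point, or an atom $M_\lambda$ with a variable in place $\lambda$, or a raw atom. Property $(*)$ remains true of $\Gamma\pi$.

Suppose that $a$ is a point not owned by a variable of a rule. By lemma 2, if $Q(a,t)\in J$, then $Q(a,t)$ agrees under $\pi$ with an atom listed in $\Gamma$ under the same letter $Q$. We may therefore read off such atoms from the lists. For instance, in $J$:

- $N(p,t)$ holds only for the terms $\overline m$, and $S(\overline m,t)$ only for $t=\overline{m+1}$;
- $K(p,t)$ holds only for $t\in\{u,u'\}$, and $M_\rho(p,t)$ only for $t=u$;
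- $K(q,t)$ holds only for $t\in\{d,d'\}$, and $M_\rho(q,t)$ only for $t=d$.

*$J$ is not a model of $G_{e,n-1}$.* The body of $E$ is contained in $J$. The head of $B_j$ is fixed by $\pi$, and the only atoms of $\Gamma\pi$ owned by variables of $B_j$ are its premises. So the head of $B_j$ is not in $J$, and $E$ is false in $J$. Now substitute $\overline i$ for $x_i$. The remaining body atoms of $G_{e,n-1}$ go into $J$; for $H(p,\overline i)$ with $i\leqslant e$, use $h(\overline i)=ib\leqslant eb$.

*All rules hold at $q$, and all but (R1) hold at $p$.* We take (R1)–(R7) first. At $q$, their premises force the conclusion to be one of the atoms in the last item of the definition of $\Gamma$, or $R(d',a)$ for a $q$-numeral $a$. These all lie in $J$.

At $p$, (R2)–(R4) hold by the definition of $\Pi_e$. Rule (R5) could fail only with conclusion $R(u,\overline n)$, but $Y(p,\overline n)\notin J$ by lemma 1. In (R6) the premises force $w=u'$, and every $R(u',\overline m)$ is in $J$. In (R7) they force

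$$x=\overline m,\quad x'=\overline{m+1},\quad w=u,\quad m+1\neq n,\quad m<n,\quad h(y_1)\leqslant m+eb,$$

and the conclusion follows.

Now take an instance of (R8), at $p$ or $q$, with its premises in $J$. The values of $w,w'$ lie in $\{u,u'\}$ at $p$, and in $\{d,d'\}$ at $q$. So the conclusion agrees under $\pi$ with the raw premise, and can fail only by being an exception.

Each of the first four exceptions contains just one occurrence of any of $u,u',d,d'$. If the conclusion were one of these, $I$ would be the place of that occurrence, which is $\lambda$ or $\rho$. The additional premise $M_I(v,w')$ would then be that same exception, which is not in $J$.

If the conclusion were $R(u,\overline n)=\alpha(f^{c(R)}(u),\overline n)$, the instance would be at $p$, and $I$ would lie within a copy of $f^{c(R)}(u)$. So $\overline n$ would be the value of some $y_i$. The premises would then give $H(\overline m,\overline n)\in J$ for some $m$, whence $nb<n+eb$. But $(n-e)b\geqslant2(n-e)>n$. So (R8) holds at $p$ and at $q$.

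*$J$ is a model of $G_{e,n}$.* Suppose that $G_{e,n}\theta$ is false in $J$. For each $i$, $J$ contains atoms $U(z_i\theta,t)$ and $T(z_i\theta,t')$. Their images under $\pi$ are distinct and have the same owner, so by $(*)$ neither is raw. Neither has a variable in place $\lambda$. Part 2 of lemma 2 now shows that $z_i\theta\in\{z_0,\ldots,z_k\}$. As $k\geqslant2$, the atoms $V(z_j,z_{j+1})$ force $z_j\theta=z_j$ for $1\leqslant j\leqslant k$.

Suppose that $z_0\theta=z_j$ with $j\geqslant1$. Then $L(z_j,v_j\theta)$ and $T(z_j,v_j\theta)$ are in $J$. Hence $v_j\theta=q$, or $v_j\theta=p$ and $j>1$. But $B_j\theta$ is false in $J$, contrary to what we have just proved.

So $z_0\theta=z_0$. The atoms $U(z_0,p)$, $M_\rho(p,u)$ and $S(x_{i-1},x_i)$ give in turn $p\theta=p$, $u\theta=u$ and $x_i\theta=\overline i$. The atom $R(u,x_n)$ therefore goes to the exception $R(u,\overline n)$. This contradiction establishes the lemma, and with it theorem 1.

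Our principal result follows.

*Theorem* 2

Fix a finite alphabet without equality. If it is not wide, every non-empty finite set of clauses has an LGI, and one can be computed from the set. If it is wide, there is a clause $D$ such that:

1. The set of clauses $D'$ for which $\{D,D'\}$ has an LGI is $\Sigma^0_3$-complete. So is the collection of all finite sets which have an LGI.
2. The set of clauses $D'$ for which $\inf\{D,D'\}$ is an LGI of $\{D,D'\}$ is $\Pi^0_2$-complete.
3. There is an algorithm with oracle $Z$ which, given $D'$, returns an LGI of $\{D,D'\}$ whenever one exists, iff $\emptyset''$ is recursive in $Z$.
4. No function of $D'$ recursive in $\emptyset'$ bounds the length of the shortest LGI of $\{D,D'\}$ whenever one exists.

*Proof.* The first assertion is routine, and is included to show that the hypothesis of width is exact. Tautologies may be deleted from the set, unless all its members are tautologies, when any one of them is an LGI. Over an alphabet which is not wide, either all clauses are function-free or all letters have arity at most one. The first case is covered by the theorem of Nienhuys-Cheng and de Wolf quoted above.

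In the second case, a clause is the union of a ground part and of parts with one variable each, no two sharing a variable. A part which is a variant of another may be deleted. Gottlob's lemma bounds the depth of a generalization. So we can write down a finite list of clauses which contains an equivalent of every generalization. We can also select the generalizations from this list, since satisfiability is decidable for sentences without equality whose letters have arity at most one (the Löb–Gurevich class; see Börger, Grädel and Gurevich 1997). Their union, after standardizing apart, is equivalent to the disjunction of their universal closures. It is therefore an LGI.

Now let the alphabet be wide, and take $D$ from theorem 1. Implication is r.e., so the statement that a given clause is an LGI of a given finite set is $\Pi^0_2$. This gives the upper bounds in 1 and 2. It also shows that $\emptyset''$ can find an LGI, when there is one, by trying each clause in turn.

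*1.* Let $C$ be an LGI of $\{D,D_e\}$. By theorem 1 we can compute from $C$ and $e$ an $m\geqslant2e$ with $C\models G_{e,m}$. For every $n>m$,

$$G_{e,n}\models C\models G_{e,m}\models G_{e,n-1},$$

and so $n\in W_e$.

Conversely, suppose that $m\geqslant e$ and that $W_e$ contains every $n>m$. Then every $G_{e,n}$ implies $G_{e,m}$, and hence so does every generalization. Thus $G_{e,m}$ is an LGI.

We conclude that $\{D,D_e\}$ has an LGI iff $W_e$ is cofinite.

*2.* Given $i$, compute $e$ so that $W_e=\{n\mid W_i\text{ has at least }n\text{ members}\}$. If $W_i$ is finite, then $\{D,D_e\}$ has no LGI. If $W_i$ is infinite, then $G_{e,e}$ is an LGI, by the argument just given. Since $G_{e,e}$ subsumes $D$ and $D_e$, it subsumes $\inf\{D,D_e\}$, which is therefore an LGI too.

*3.* Suppose that $Z$ finds LGIs. By the proof of 1 it can compute, from any index of a cofinite r.e. set, an upper bound on the missing numbers. We show that any $Z$ with this ability computes $\emptyset''$.

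Given a machine, the set of numbers other than its halting time is cofinite and uniformly r.e. So $Z$ bounds halting times, and computes $\emptyset'$.

Given $i$, consider the set of $n$ such that either nothing enters $W_i$ at stage $n$, or something enters it later. This set is uniformly r.e., and omits only the last stage at which $W_i$ grows, if there is one. Let $m$ be the bound which $Z$ computes for it. Then $W_i$ is infinite iff something enters it after stage $m$, and $\emptyset'$ can decide this. Hence $Z$ computes $\emptyset''$.

*4.* Suppose there were such a bound, and let $W_e$ be cofinite. With $\emptyset'$ we could list, up to variants, the finitely many generalizations of $\{D,D_e\}$ within the bound. One of them is an LGI. For each of them compute an $m\geqslant2e$ from part 2 of theorem 1. The greatest of these numbers bounds the complement of $W_e$. By the proof of 3, $\emptyset'$ would then compute $\emptyset''$, which is false. The theorem is proved.

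## AN EXAMPLE

Let the alphabet consist of a binary $P$ and a unary $g$. Then $Q(x,y)$ is $P(g^{c(Q)}(x),y)$, and the two roles of $u$ in the body of $D_e$ are

$$P(u,p)\qquad\text{and}\qquad P(g^{c(O)}(p),g(u)).$$

By lemma 1.1, no generalization of $\{D,D_e\}$ can give both roles to one variable. It can record finitely many consequences of their conjunction, as $G_{e,n}$ does with the atoms $R(u,x_i)$. The set $W_e$ settles whether finitely many are enough.

Choose $e$ so that $W_e$ consists of those $n$ for which $n$ and $n+2$ are not both prime. Beyond $2e$, the chain $G_{e,n}$ becomes strictly weaker exactly at the smaller members of twin prime pairs. So the two clauses $D$ and $D_e$ have an LGI iff there are only finitely many twin primes.

## FURTHER RESULTS

Theorem 2 limits the criteria that can be given for the existence of an LGI. A $\Sigma^0_3$-complete set is not $\Pi^0_3$. Over a wide alphabet, therefore, every sufficient condition which is $\Pi^0_3$ misses some pair that has an LGI. This includes every condition which can be tested with an oracle for implication. It remains so for pairs of depth at most $\delta$ whose two members have the same fixed head, since the pairs $\{D,D_e\}$ are of that kind.

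There is also a consequence for learning in the limit. Enumerate the generalizations of a finite set, and at stage $n$ guess the union of the first $n$, standardized apart. If the set has an LGI, then all but finitely many of these guesses are LGIs. However, over a wide alphabet no recursive method of guessing eventually settles on *one* LGI for every pair that has one. For $\emptyset'$ could find the final guess, contrary to part 3 of theorem 2.

Our clauses have one positive literal for each rule. We have not determined the degree of the existence problem when both given clauses are Horn clauses.

**Acknowledgements**

The atoms in (d) adapt the known device of letting one rule simulate several, with facts selecting the active one; see Gottlob and Papadimitriou (2003). Rule (R8) is a guarded form of the substitution axioms for equality. Gottlob's lemma and finite sets of Herbrand instances were used together in the study of least generalizations by Idestam-Almquist (1995) and by Nienhuys-Cheng and de Wolf (1996), who also take unions of generalizations as we do.
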